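# Group DRO for Every Monotone Neuron over Heterogeneous Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Group Distributionally Robust Optimization (Group DRO) for a single neuron, with squared loss and arbitrary labels. The existing guarantee needs a known convex activation and groups with a common well-conditioned geometry, and it is stated in terms of the loss on the worst group. We remove these three restrictions. The $K$ groups may have arbitrary log-concave marginals, with unrelated means and covariances, and certain heavy tails are also allowed. In time $\mathrm{poly}(d,K,1/\epsilon)$ we find a predictor that is constant-factor competitive with every neuron $\sigma(w\cdot x)$ with monotone $\sigma$, for any convex penalty on the group weights. The constant is independent of $d$, $K$, $\sigma$ and $w$. The predictor is a max–min network obtained from one convex program, and we show that returning a neuron instead is NP-hard. A second algorithm achieves a polylogarithmic, dimension-free factor when the marginals are only bounded above by a sum of polynomially many unknown log-concave distributions.

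## 1 Introduction

Group DRO trains one model against the least favorable reweighting of several data sources [SKHL20, XPD+23]. It is mostly applied to nonconvex models, while most of its theory assumes convexity. The basic test case for a nonconvex theory is a neuron $x\mapsto\sigma(w\cdot x)$ with adversarial labels.

For one distribution, optimal error is computationally out of reach even under the Gaussian [DKR23]. A constant-factor approximation requires distributional assumptions [Dan16]. Such approximations are known for ReLU-like activations under well-behaved marginals [DGK+20, WZDD23], for all monotone activations under the Gaussian [ZWDD25, WZDD25], and for halfspaces under one log-concave distribution [Zhe26].

Cao, Li, Karmalkar and Diakonikolas [CLKD26] gave the first guarantee for several groups. Their activation is known, convex, and grows linearly on the positive axis. Their margin and tail conditions force every group to have a second-moment matrix comparable to the identity, so all groups measure errors in essentially the same norm $\|w-w_*\|_2$. Their error is $O(\mathrm{OPT_m})+\epsilon$, where $\mathrm{OPT_m}$ is the loss of $w_*$ on its worst group. They ask whether $\mathrm{OPT_m}$ can be replaced by $\mathrm{OPT}$, the loss under the worst-case weights of the penalized problem, and whether other nonconvex models can be handled.

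We obtain the $\mathrm{OPT}$ benchmark for all monotone activations, for groups that need not resemble each other. In this setting no common norm exists. Indeed, every distribution on $K$ points is a mixture of $K$ log-concave groups.

### 1.1 Problem Setup

We have sample access to distributions $p_{[1]},\dots,p_{[K]}$ on $\mathbb R^d\times[0,1]$.

**Definition 1.1 (Neurons, Loss and Risk).** Let $\mathcal F$ be the set of functions $\sigma(w\cdot x)$ with $w\in\mathbb R^d$ and $\sigma:\mathbb R\to[0,1]$ nondecreasing. For a predictor $h$, let $L(h)\in\mathbb R^K$ have entries $L_i(h)=\mathbb E_{p_{[i]}}(h(x)-y)^2$. Given a closed convex penalty $\pi:\Delta_K\to[0,\infty]$ with minimum $0$, define
$$R(z)=\max_{\lambda\in\Delta_K}\ \lambda\cdot z-\pi(\lambda).$$

The objective of [CLKD26] is $R(L(f))$ with $\pi=\nu\, d_f(\cdot,\frac1K\mathbf 1)$. The function $R$ is convex and coordinatewise nondecreasing, and $R(z+t\mathbf 1)=R(z)+t$.

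**Problem 1.2 ($C$-Competitive Group DRO).** Output $h:\mathbb R^d\to[0,1]$ such that
$$R\big(L(h)/C\big)\le\inf_{f\in\mathcal F}R(L(f))+\epsilon. \tag{1}$$

The predictor is not told the group of a test point. Take any $f_*\in\mathcal F$ and let $\lambda^*$ be its worst-case weights. The left side of (1) is at least $\lambda^*\cdot L(h)/C-\pi(\lambda^*)$, so the penalty cancels and
$$\lambda^*\cdot L(h)\le C\,(\mathrm{OPT}+\epsilon),\qquad \mathrm{OPT}:=\lambda^*\cdot L(f_*). \tag{2}$$
For the worst-group, average and CVaR risks, $R$ is homogeneous, and (1) is an ordinary $C$-approximation.

A *polytope* is an intersection of finitely many open or closed halfspaces, possibly none.

**Assumption 1.3 ($\kappa$-Regular Groups).** The $x$-marginal $\mu$ of each group satisfies the following for every affine function $u$:

1. $\|u\|_{L^{20}(\mu|S)}\le\kappa\|u\|_{L^2(\mu|S)}$ for every polytope $S$ of positive mass, where $\mu|S$ is the conditional law.
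2. $\mu(|u|<t\|u\|_{L^2(\mu)})\le\kappa t$ for all $t>0$.

The assumption is affine invariant and does not relate different groups. Every log-concave distribution, even a degenerate one, satisfies it with a universal $\kappa$ [Bor74, CW01]. So does every $(-1/21)$-concave measure in Borell's sense [Fra09], such as a multivariate Student distribution with at least 21 degrees of freedom. Both classes are closed under conditioning on convex sets.

### 1.2 Main Results

**Theorem 1.4 (Informal; see Theorem 3.1).** For arbitrary log-concave groups, Problem 1.2 can be solved with a universal constant $C$ using $\mathrm{poly}(d,K,1/\epsilon)$ samples and time. The same holds for $\kappa$-regular groups, with constants depending only on $\kappa$.

The output is not a neuron, and it cannot be one unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 3.6). Our second result replaces regularity by a one-sided condition.

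**Theorem 1.5 (Informal; see Theorem 4.1).** Suppose each marginal is at most a sum of $M$ unknown log-concave probability measures. Then Problem 1.2 can be solved with $C=\mathrm{polylog}(KM/\epsilon)$ using $\mathrm{poly}(d,K,M,1/\epsilon)$ samples and time.

With $K=1$, this covers an arbitrary mixture of $M$ log-concave groups whose memberships are never observed. It also covers any reweighting of such a mixture by a polynomially bounded density.

In some respects [CLKD26] remains stronger. Its algorithm is proper, its assumptions admit some lattice distributions, and its polynomial bounds are much smaller than ours. Appendix A discusses other related work.

### 1.3 Technical Overview

We first split each group into polynomially many convex cells and replace the labels in each cell by a constant. This costs a constant factor on that group. Next we write the squared loss as a sum over thresholds. At each threshold the task is to separate "high" cells from "low" cells about as well as the best halfspace $\{u>0\}$.

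On one regular cell, the hinge loss of $u/s$ is at most a constant times the classification error, provided the scale $s$ is right. That scale depends on the cell and on the unknown $u$. No single scale serves all cells, and guessing all the scales takes exponential time.

The main idea is to use one affine function for each *pair* of a high cell $c$ and a low cell $c'$, and to predict with $\max_c\min_{c'}\ell_{cc'}$. The error on a cell is bounded by a maximum of hinge losses, which is convex in the parameters. The choice
$$\ell_{cc'}=\frac{u+s_{c'}}{s_c+s_{c'}}$$
bounds this maximum by the hinge loss at the cell's own scale. No union bound is taken, so the number of groups does not enter the approximation factor. The scales appear only in the analysis.

For Theorem 1.5 we have no regular cells to start from. We instead search for a set of inverse-polynomial mass on which linear functions have small fourth moments. Such a set gives a weak learner, which we boost.

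## 2 Preliminaries

We write $t_+=\max(t,0)$, and hats denote empirical quantities. Running time counts real arithmetic and eigendecompositions. We assume that proximal steps for $\pi$, and approximate minimization of $R$ over an explicit polyhedron, take polynomial time. For $\nu=0$ the latter is a linear program, and for the KL and $\chi^2$ penalties it is a standard convex program. As usual, the cost of these programs is polynomial in the bit length of their data.

Hölder's inequality gives
$$\|u\|_1\ge\|u\|_2^3/\|u\|_4^2. \tag{3}$$

**Fact 2.1 (VC Inequality).** Draw $n\ge N$ samples from any distribution. With probability $1-\delta$, every set described by a Boolean formula of size $N$ in quadratic inequalities in $(x,y)$ has empirical and true masses within
$$\xi=O\Big(\sqrt{(Nd^2\log n+\log(1/\delta))/n}\Big).$$

Suppose $h$ is an average of $[0,1]$-valued functions whose superlevel sets have formulas of size $N/3$. Then $h^2$, $hy$ and $y^2$ are averages of indicators of sets covered by the fact, so $|\widehat L(h)-L(h)|\le4\xi$.

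For an integer $m$, define the *levels* $b_j=(j-\frac12)/m$ for $j\in[m]$. The rounding $\tilde t=\frac1m\sum_j\mathbb I\{t>b_j\}$ satisfies $|\tilde t-t|\le\frac1{2m}$ on $[0,1]$.

**Lemma 2.2 (Threshold Decomposition).** For $a\in\{0,\frac1m,\dots,1\}$ and $z\in[0,1]^m$,
$$\Big(\frac1m\sum_jz_j-a\Big)^2\le\frac2m\sum_j|a-b_j|\,\big|z_j-\mathbb I\{a>b_j\}\big|.$$
Equality holds if $z_j=\mathbb I\{t>b_j\}$ for some $t$.

*Proof.* By symmetry, assume the average of $z$ is at least $a$. Let $e_1,e_2,\dots$ be the entries $z_j$ with $b_j>a$, in order. The average exceeds $a$ by at most $\frac1m\sum_re_r$, and
$$\Big(\sum_re_r\Big)^2=\sum_re_r\Big(e_r+2\sum_{l<r}e_l\Big)\le\sum_r(2r-1)e_r.$$
The level of $e_r$ is at distance $(2r-1)/(2m)$ from $a$. For threshold vectors every step is an equality. ∎

## 3 Convexification Analysis

In this section $O(\cdot)$ and the degrees of polynomials may depend on $\kappa$. Let $\epsilon_0$ be a small multiple of $\epsilon$, and let $m=\lceil1/\epsilon_0\rceil$.

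> **Algorithm 1: Partition and Merge**
>
> 1. For each group $i$, compute the piecewise constant function $g_i$ of Proposition 3.2. Treat cells of different groups as distinct. Let $a_c$ be the value on cell $c$, and let $c_i(x)$ be the cell of group $i$ containing $x$.
> 2. At level $j$, call $c$ *high* if $a_c>b_j$ and *low* otherwise. Let $\theta$ consist of one affine function $\ell^j_{cc'}$ for each level $j$, high $c$ and low $c'$. Define
> $$h_\theta=\frac1m\sum_jF_j,\qquad F_j=\mathrm{clip}_{[0,1]}\Big(\max_{c\text{ high}}\ \min_{c'\text{ low}}\ell^j_{cc'}\Big).$$
> 3. Put $H^j_c=\max_{c'}(1-\ell^j_{cc'})_+$ for high $c$, and $H^j_{c'}=\max_c(\ell^j_{cc'})_+$ for low $c'$. If all cells are high (or all are low), set $F_j=1$ (or $0$) and $H^j_c=0$. On fresh samples, define
> $$G_c=\frac2m\sum_j|a_c-b_j|H_c^j,\qquad \mathcal S_i(\theta)=2\,\widehat{\mathbb E}_i\big[(g_i(x)-y)^2+G_{c_i(x)}(x)\big].$$
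> 4. Return $h_{\hat\theta}$, where $\hat\theta$ minimizes $R(\mathcal S(\theta)/C)$ to within $\epsilon_0$.

Each $\mathcal S_i$ is a nonnegative combination of maxima of affine functions of $\theta$. Step 4 therefore minimizes $R$ over an explicit polyhedron of polynomial size.

### 3.1 Main Result

**Theorem 3.1 (Main Theorem).** Under Assumption 1.3 there is a constant $C=C(\kappa)$ for which Algorithm 1 uses $\mathrm{poly}(d,K,1/\epsilon)$ samples and time and satisfies (1) with probability at least $9/10$.

Taking the best of $O(\log(1/\delta))$ runs on a validation sample gives confidence $1-\delta$. The sample size does not depend on $\|w\|_2$, on a Lipschitz constant, or on the condition numbers of the groups.

Unbounded labels and activations reduce to this case. Choose $Y$ with $\mathbb E_i(|f|-Y)_+^2\le\epsilon$ for all groups and all comparators $f$ of interest. Clip the labels and comparators to $[-Y,Y]$, and rescale. The clipped losses satisfy $\bar L(\bar f)\le L(f)$ and $L(h)\le2\bar L(h)+4L(f)+4\epsilon\mathbf 1$. By convexity of $R$, (1) holds for the original losses with $8C$ and $O(\epsilon)$, at cost polynomial in $Y$.

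### 3.2 Overview of the Analysis

We show that the convex surrogate $\mathcal S(\theta)$ is always at least the loss vector of $h_\theta$. We also show that each neuron has a parameter at which the surrogate is at most a constant times that neuron's loss vector. The second bound needs the following single-group statement, proved in Appendix D.

**Proposition 3.2 (Convex Partition).** For a $\kappa$-regular group, one can compute in time $\mathrm{poly}(d,1/\epsilon_0,1/\delta)$ a partition of $\mathbb R^d$ into $\mathrm{poly}(1/\epsilon_0)$ polytopes, and a function $g$ that is constant on each with values in $\{0,\frac1m,\dots,1\}$. With probability $1-\delta$,
$$L(g)\le C_1L(f)+O(\epsilon_0)\quad\text{for all }f\in\mathcal F,$$
where $C_1$ depends only on $\kappa$.

### 3.3 Surrogate Lower Bound

**Lemma 3.3.** For all $\theta$ and $i$, $\mathcal S_i(\theta)\ge\widehat L_i(h_\theta)$.

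*Proof.* If $c$ is high, then $F_j\ge\min(1,\min_{c'}\ell^j_{cc'})$, so $1-F_j\le H^j_c$. If $c'$ is low, then $F_j\le(\max_c\ell^j_{cc'})_+=H^j_{c'}$. Lemma 2.2 now gives $(h_\theta-a_c)^2\le G_c$ for every cell $c$. Finally, $(h_\theta-y)^2\le2(g_i-y)^2+2(h_\theta-g_i)^2$. ∎

### 3.4 Surrogate Upper Bound

**Lemma 3.4 (Each Cell Has a Scale).** Condition a $\kappa$-regular distribution on a polytope of positive mass. Let $U$ be affine with $\Pr(U=0)=0$, and put $p=\Pr(U>0)$. For every $\iota>0$ there is $s>0$ with
$$\mathbb E(1+U/s)_+\le4\kappa^4p+\iota,\qquad \mathbb E(1+U/s)_+^2\le2\kappa^4.$$

*Proof.* If $p=0$, let $s\to0$. If $\mathbb EU\ge0$, then (3) gives
$$\sqrt p\,\|U\|_2\ge\mathbb EU_+\ge\tfrac12\|U\|_1\ge\|U\|_2/(2\kappa^2).$$
Thus $p\ge1/(4\kappa^4)$, and we let $s\to\infty$.

In the remaining case $U$ is nonconstant, so it has no atoms by part 2 of Assumption 1.3. The continuous function $t\mapsto\mathbb E[U\,\mathbb I\{U>t\}]$ is negative near $-\infty$ and positive at $0$. Let $-s<0$ be a zero. Conditioned on $U>-s$, which again defines a polytope, $U$ has mean zero. The previous case gives $\Pr(U>0\mid U>-s)\ge1/(4\kappa^4)$. Hence
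$$\mathbb E(1+U/s)_+=\Pr(U>-s)\le4\kappa^4p.$$
Under the same conditioning, $1+U/s$ has $L^1$ norm $1$, so its $L^2$ norm is at most $\kappa^2$ by (3). ∎

**Proposition 3.5.** For every $f\in\mathcal F$ there is a parameter $\theta_f$, depending on the cells but not on the samples of Step 3, such that for all $i$,
$$\mathbb E_iG_{c_i(x)}(x)\le4\kappa^4\,\mathbb E_i(\tilde f-g_i)^2+\epsilon_0,\qquad\mathbb E_iG_{c_i(x)}(x)^2\le8\kappa^4.$$

*Proof.* Write $f=\sigma(w\cdot x)$ and fix a level $j$. Since $\sigma$ is monotone, there is a finite $t$ such that $\{w\cdot x>t\}$ and $\{f>b_j\}$ differ by mass at most $\iota$ in every group. We may choose $t$ so that it is not an atom of $w\cdot x$ in any group. Put $u=w\cdot x-t$.

Apply Lemma 3.4 to each cell under its own group, with $U=-u$ on high cells and $U=u$ on low cells. This gives scales $s_c$. Cells of mass zero get scale $1$. Set $\ell^j_{cc'}=(u+s_{c'})/(s_c+s_{c'})$. Then
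$$(1-\ell^j_{cc'})_+=\frac{(s_c-u)_+}{s_c+s_{c'}}\le\Big(1-\frac u{s_c}\Big)_+,\qquad(\ell^j_{cc'})_+\le\Big(1+\frac u{s_{c'}}\Big)_+.$$
The first bound does not involve $c'$, and the second does not involve $c$. So $H^j_c\le(1+U/s_c)_+$ for every cell. Its mean on $c$ is therefore at most $\iota$ plus $4\kappa^4$ times the conditional probability that $\mathbb I\{u>0\}\ne\mathbb I\{a_c>b_j\}$.

Multiply by $\frac2m|a_c-b_j|$, sum over levels, and average over the cells of group $i$. The equality case of Lemma 2.2 gives the first claim, for $\iota$ small enough. The second follows from $G_c^2\le\frac4m\sum_j(H^j_c)^2$. ∎

### 3.5 Proof of Main Theorem

Fix $f$ with $R(L(f))$ within $\epsilon_0$ of the infimum. With polynomially many samples, the following three events hold for all groups together with probability $9/10$.

First, $L_i(g_i)\le C_1L_i(f)+O(\epsilon_0)$ by Proposition 3.2.

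Second, $L_i(h_\theta)\le\widehat L_i(h_\theta)+\epsilon_0$ for all $\theta$. This follows from Fact 2.1, because each superlevel set of $F_j$ is a polynomial-size union of intersections of halfspaces.

Third, $\mathcal S_i(\theta_f)$ is within $\epsilon_0$ of its mean, by Chebyshev's inequality and Proposition 3.5.

We have $\mathbb E_i(\tilde f-g_i)^2\le3(L_i(f)+L_i(g_i)+m^{-2})$. The first and third events therefore give
$$\mathcal S_i(\theta_f)\le CL_i(f)+O(\epsilon_0),\qquad C:=2C_1+24\kappa^4(1+C_1).$$
Using Lemma 3.3, the second event and Step 4,
$$R\big(L(h_{\hat\theta})/C\big)\le R\big(\mathcal S(\hat\theta)/C\big)+\epsilon_0\le R\big(\mathcal S(\theta_f)/C\big)+2\epsilon_0\le R(L(f))+O(\epsilon_0).\qquad∎$$

### 3.6 Hardness of Proper Learning

**Proposition 3.6.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm solves Problem 1.2 with constant $C$ and $h\in\mathcal F$. This holds for log-concave groups with the KL or $\chi^2$ penalty.

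*Proof.* For each fixed $\eta>0$, it is NP-hard to distinguish labeled point sets on which some halfspace has error at most $\eta$ from those on which all halfspaces have error at least $\frac12-\eta$ [GR09]. Make each point a group, with label in $\{0,1\}$. Take $\nu=1/\eta$ and $\epsilon=\eta=1/(30C)$.

For $z\in[0,1]^K$, Hoeffding's lemma and $\chi^2\ge\mathrm{KL}$ show that $R(z)$ lies between the average of $z$ and that average plus $\eta$. In the first case, (1) thus gives a neuron of average loss at most $3C\eta$. Thresholding it at $\frac12$ gives a halfspace of error at most $12C\eta<\frac12-\eta$, which distinguishes the two cases. ∎

## 4 Dominated and Hidden Groups

Call a distribution *$(M,\tau)$-dominated* if it is a sum of measures $P'+P''$, where $P''$ has mass at most $\tau$ and $P'\le\mu_1+\dots+\mu_M$ for some log-concave probability measures $\mu_k$. The learner knows $M$ but has no access to the $\mu_k$.

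**Theorem 4.1.** Suppose every group has an $(M,\tau)$-dominated marginal. With $\mathrm{poly}(d,K,M,1/\epsilon,\log(1/\delta))$ samples and time, one can find $h$ such that, with probability $1-\delta$,
$$R(L(h)/C)\le\inf_{f\in\mathcal F}R(L(f))+\tau+\epsilon,\qquad C=O\big(\log^{30}(2KM/\epsilon)\big).$$

The main work is the following weak learner, proved in Appendix E.

**Proposition 4.2 (Weak Learner).** For $M\ge2$ there are $\eta=\Omega(\log^{-30}M)$ with $\eta\le1/40$, and $\beta=1/\mathrm{poly}(d,M)$, with the following property. Let $(x,z)\in\mathbb R^d\times\{\pm1\}$ have an $(M,\frac1{20})$-dominated marginal, and suppose some halfspace has error at most $\eta$. In time $\mathrm{poly}(d,M,\log(1/\delta))$ one can find, with probability $1-\delta$, a function $\psi:\mathbb R^d\to[-1,1]$ with $\mathbb E[z\psi(x)]\ge\beta$.

*Proof of Theorem 4.1.* We obtain additive error $O(\epsilon)$, which suffices.

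**One group.** Take $\eta$ and $\beta$ for the parameter $2M\lceil1/\epsilon\rceil$, let $m=\lceil1/(\epsilon\eta)\rceil$, and fix $f\in\mathcal F$. At level $j$, give each example the label $z=\mathrm{sign}(\tilde y-b_j)$ and the weight $\omega=|\tilde y-b_j|\le1$. Let $e_j$ be the weighted error of the halfspace $\{f>b_j\}$.

We boost with the potential $\mathbb E[\omega\,\phi(zZ(x))]$, where $\phi(t)=e^{-t}$ for $t\ge0$ and $\phi(t)=1-t$ otherwise [KK09]. The score starts at $Z=0$. Let $W=\mathbb E[\omega\min(1,e^{-zZ})]$, which bounds the weighted error of $\mathrm{sign}\,Z$.

Suppose $W>\epsilon+e_j/\eta+20\tau$. Reweight the examples by $\omega\min(1,e^{-zZ})/W$, using rejection sampling. The result is $(M\lceil1/\epsilon\rceil,\frac1{20})$-dominated and has halfspace error at most $\eta$. Add $\epsilon\beta\psi$ to $Z$, with $\psi$ from Proposition 4.2. Since $\phi'$ is $1$-Lipschitz, the potential falls by at least $\epsilon\beta^2W-\epsilon^2\beta^2/2\ge\epsilon^2\beta^2/2$.

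The potential is nonnegative and starts at most at $1$. So one of the first $O(1/(\epsilon\beta)^2)$ iterates has weighted error at most $\epsilon+e_j/\eta+20\tau$. We run that many rounds, each with a fixed sample budget, and select an iterate by validation.

Let $h$ be the average of the $m$ resulting $\{0,1\}$-valued classifiers. Lemma 2.2 gives $\frac2m\sum_je_j=\mathbb E(\tilde f-\tilde y)^2\le L(f)+2/m$. Applying the lemma again to $h$,
$$L(h)\le L(f)/\eta+40\tau+O(\epsilon). \tag{4}$$

**Several groups.** Every mixture of the groups is $(KM,\tau)$-dominated. Let $C=1/\eta$ be the corresponding factor in (4). In round $t$, learn $h_t$ on the mixture with weights $\lambda_t$, and estimate $L(h_t)$ to accuracy $\epsilon$.

Update $\lambda_t$ by composite mirror ascent on the payoffs $\lambda\cdot L(h_t)/C-\pi(\lambda)$, starting at a zero of $\pi$. After $T$ rounds the average regret is $O(\sqrt{K/T})$ [DSST10]. Take $T=O(K/\epsilon^2)$ and $h=\frac1T\sum_th_t$. By Jensen's inequality and (4),
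$$R(L(h)/C)\le\frac1T\sum_t\big(\lambda_t\cdot L(h_t)/C-\pi(\lambda_t)\big)+O(\epsilon)\le R(L(f))+\tau+O(\epsilon).\qquad∎$$

## 5 Conclusion

For regular groups, Group DRO against all monotone neurons reduces to one convex program at the cost of a constant factor, however different the groups are. We did not obtain a constant factor for dominated distributions, and we do not know whether one is possible in polynomial time. Proposition 3.6 uses a large $\nu$, so it leaves proper learning at $\nu=0$ open. It would also be interesting to extend pairwise merging to networks with several neurons.

## References

- [ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
- [Bag05] A. Bagirov. Max–min separability. *Optim. Methods Softw.*, 2005.
- [Bor74] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
- [CLKD26] G. Cao, S. Li, S. Karmalkar, J. Diakonikolas. Robust learning of a Group DRO neuron. arXiv:2601.18115.
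- [CW01] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- [Dan16] A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC 2016.
- [DGK+20] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi. Approximation schemes for ReLU regression. COLT 2020.
- [DKK20] I. Diakonikolas, D. Kane, D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. arXiv:2006.10715.
- [DKL+23] I. Diakonikolas, D. Kane, J. Lee, A. Pensia, T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966.
- [DKM26] I. Diakonikolas, D. Kane, M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.
- [DKR23] I. Diakonikolas, D. Kane, L. Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. ICML 2023.
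- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [DSST10] J. Duchi, S. Shalev-Shwartz, Y. Singer, A. Tewari. Composite objective mirror descent. COLT 2010.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.
- [Fra09] M. Fradelizi. Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. *Electron. J. Probab.*, 2009.
- [GR09] V. Guruswami, P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM J. Comput.*, 2009.
- [KK09] A. Kalai, V. Kanade. Potential-based agnostic boosting. NeurIPS 2009.
- [KM99] M. Kearns, Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *JCSS*, 1999.
- [Let26] B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- [LKDD24] S. Li, S. Karmalkar, I. Diakonikolas, J. Diakonikolas. Learning a single neuron robustly to distributional shifts and adversarial label noise. NeurIPS 2024.
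- [LS93] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Algorithms*, 1993.
- [MU18] A. Mafusalov, S. Uryasev. Buffered probability of exceedance: mathematical properties and optimization. *SIAM J. Optim.*, 2018.
- [Sch89] M. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 1989.
- [SKHL20] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. ICLR 2020.
- [WZDD23] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning a single neuron via sharpness. ICML 2023.
- [WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.
- [XPD+23] S. M. Xie et al. DoReMi: optimizing data mixtures speeds up language model pretraining. NeurIPS 2023.
- [Zhe26] Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
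- [ZWDD25] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. COLT 2025.

# Supplementary Material

**Organization.** Appendix A covers related work and the sources of our tools. Appendix B states the facts about log-concave measures that we use. Appendix C transfers regularity to a sample. Appendices D and E prove Propositions 3.2 and 4.2. Parameters introduced in an appendix are local to it.

## A Additional Related Work

**Robust learning.** Li et al. [LKDD24] treat convex activations under $\chi^2$ reweighting of one distribution. Diakonikolas, Kane and Ma [DKM26] learn halfspaces on dense subsets of one log-concave distribution, from which they also receive samples. They obtain a polylogarithmic factor in polynomial time and a constant factor in quasi-polynomial time. Theorem 4.1 follows their plan of boosting a learner that tolerates reweighting. It allows real labels and many dominating measures, none of which can be sampled.

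**Tools for Theorem 3.1.** Max–min classifiers appear in [Bag05]. The optimally scaled hinge loss is the buffered probability of exceedance [MU18], and a relative of Lemma 3.4 is used for one log-concave distribution in [Zhe26]. Lemma 2.2 is a discrete form of the representation in [Sch89]. Growing trees by a concave potential goes back to [KM99], and [DKM26] also partitions space into convex regions using moment discrepancies. We are not aware of an earlier use of pairwise affine functions to absorb unknown scales.

**Tools for Theorem 4.1.** Overlapping splits with a sum-of-squares size bound are the multi-filter of [DKS18, DKK20]. Filtering by quadratics after whitening appears in [DKL+23], and our trimming step is from [DV04]. Choosing a maximal restriction in Lemma E.2 is analogous to the spreadness argument of [ALWZ21].

## B Supplementary Preliminaries

Below, $C$ and $c$ are universal constants that may change between occurrences.

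**Fact B.1.** Let $x$ be log-concave, possibly degenerate, and let $\Sigma=\mathbb E\,xx^\top$.

1. [CW01] If $q$ is a polynomial of degree at most $r\in\{1,2\}$ with $\|q\|_2>0$, then $\Pr(|q|>t\|q\|_2)\le Ce^{-ct^{1/r}}$ and $\Pr(|q|\le t\|q\|_2)\le Ct^{1/r}$.
2. [LS93] For $r\ge1$, $\Pr(|v\cdot x|>rt)\le\Pr(|v\cdot x|>t)^{(r+1)/2}$.
3. For symmetric $A$, $\mathrm{Var}(x^\top Ax)\le16\,\mathrm{tr}(A\Sigma A\Sigma)$.

Part 3 follows from [Let26, Theorem 1.2], which states that $\mathrm{Var}(x^\top Ax)\le8\|A\|_F^2$ for isotropic log-concave $x$. Indeed, suppose $x$ has mean $a$ and covariance $V$. Separating the quadratic and linear parts around $a$ bounds the variance by $16\,\mathrm{tr}(AVAV)+8a^\top AVAa\le16\,\mathrm{tr}(A\Sigma A\Sigma)$.

Write $\mathrm{mad}(X)=\min_t\mathbb E|X-t|$. This quantity is $1$-Lipschitz in $L^1$ and is at least $\frac12\mathbb E|X-\mathbb EX|$.

**Lemma B.2.** If $X$ and $Y$ are bounded nondecreasing functions of one random variable, then $\mathrm{Cov}(X,Y)\ge\mathrm{mad}(X)\,\mathrm{mad}(Y)$.

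*Proof.* Let $F$ and $G$ be their distribution functions. Hoeffding's identity gives $\mathrm{Cov}(X,Y)=\iint[\min(F(s),G(t))-F(s)G(t)]\,ds\,dt$. The integrand is at least $\min(F,1-F)\min(G,1-G)$, and $\int\min(F,1-F)=\mathrm{mad}(X)$. ∎

## C Uniform Convergence of Conditional Moments

**Lemma C.1.** Draw $n=\mathrm{poly}(d,N,1/\gamma,1/\delta)$ samples from a $\kappa$-regular $\mu$. With probability $1-\delta$, every polytope $S$ with at most $N$ facets and $\hat\mu(S)\ge\gamma$ satisfies $\|u\|_{L^8(\hat\mu|S)}\le2\kappa\|u\|_{L^2(\hat\mu|S)}$ for all affine $u$.

*Proof.* Take an orthonormal basis of the affine functions in $L^2(\mu)$, and apply Markov's inequality to their 20th powers. With probability $1-\delta/2$, every sample point satisfies $|u(x)|\le D_0\|u\|_{L^2(\mu)}$ for all affine $u$, where
$$D_0=\kappa\sqrt{d+1}\,\big(2n(d+1)/\delta\big)^{1/20}.$$
Apply Fact 2.1 to polytopes with $N+2$ facets, with error $\xi\le\gamma/2$. Then $\mu(S)\ge\gamma/2$.

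If $u$ vanishes almost surely on $S$, part 2 of Assumption 1.3 makes it vanish $\mu$-almost everywhere, and there is nothing to prove. Otherwise normalize $\|u\|_{L^2(\mu|S)}=1$. Then $\mu(|u|<2)\ge3\gamma/8$, so part 2 gives $\|u\|_{L^2(\mu)}\le6\kappa/\gamma$. Thus $|u|\le D:=6\kappa D_0/\gamma$ on the sample.

The distribution functions of $|u|$ under $\mu|S$ and $\hat\mu|S$ differ by $O(\xi/\gamma)$. So the second and eighth moments of $\min(|u|,D)$ differ by $O(D^8\xi/\gamma)$. This decays as $n^{-1/10}\sqrt{\log n}$, and is at most $\frac14$ for polynomial $n$. Also $\mathbb E_{\mu|S}\min(u^2,D^2)\ge1-\kappa^4/D^2\ge\frac34$. The empirical second moment is therefore at least $\frac12$, and the empirical eighth moment is at most $2\kappa^8$. ∎

## D Proof of the Convex Partition (Proposition 3.2)

We work with the empirical distribution $\hat\mu$ and put $k=2\kappa$. For a cell $S$, with norms conditional on $S$, define
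$$\rho(S)=\min_b\big(\|(y-b)_+\|_2+\|(b-y)_+\|_2\big),\qquad\Psi(S)=\hat\mu(S)\rho(S),$$
where $b$ ranges over all labels in the full sample. Then $\rho\le1$. If $s$ is the standard deviation of $y$ on $S$, then $s\le\rho\le2s$; for the upper bound take $b$ to be a median.

**The algorithm.** Let $\alpha\in[\frac78,1)$ be the constant of Lemma D.1. Put $\gamma=\min(\gamma_0,\epsilon_0^{1/(1-\alpha)})$ for a small constant $\gamma_0(\kappa)$.

On a cell, use coordinates on the affine hull of its sample points in which $x$ has mean zero and identity covariance. Let $b$ attain $\rho$. For each $g\in\{(y-b)_+,(b-y)_+\}$, take two directions $v$: the vector $\mathbb E[g^2x]$ and a top eigenvector of $\mathbb E[g^2xx^\top]$. The *candidate splits* are the thresholds along these directions.

Start from the single cell $\mathbb R^d$. While some cell with $\Psi(S)\ge\gamma$ has a candidate split into $S',S''$ with
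$$\Psi(S')^\alpha+\Psi(S'')^\alpha\le\Psi(S)^\alpha-\gamma^4, \tag{5}$$
make that split. The sum of $\Psi^\alpha$ over the cells starts at most at $1$, so there are at most $\gamma^{-4}$ splits. We assume the event of Lemma C.1 with $N=\lceil\gamma^{-4}\rceil$.

**Lemma D.1 (Splitting).** There are $\alpha\in[\frac78,1)$ and $\eta\in(0,\frac14]$, depending only on $\kappa$, with the following property. If $\Psi(S)\ge\gamma$ and some $f\in\mathcal F$ has $\mathbb E[(y-f)^2\mid S]\le\eta s^2$, then some candidate split satisfies (5).

*Proof.* Write $\mathbb E$ and $\Pr$ for the empirical law on $S$. The two choices of $g$ have difference $y-b$, so one of them has standard deviation at least $s/2\ge\rho/4$. Fix that one.

Put $\varphi=g/\|g\|_2$ and $\omega=\|g\|_2/\rho\in[\frac14,1]$. Let $P$ be the law with density $\varphi^2$. Let $P^\circ$ be the corresponding law for the other choice of $g$, or an arbitrary law if that function vanishes. Using the same $b$ in a part $S'\subseteq S$ gives
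$$\frac{\Psi(S')}{\Psi(S)}\le\omega\sqrt{\Pr(S')P(S')}+(1-\omega)\sqrt{\Pr(S')P^\circ(S')}. \tag{6}$$
Set $t_0=2^{10}k^7$ and $\Lambda=2t_0^2+4$.

*Case 1: the top eigenvalue of $\mathbb E_Pxx^\top$ exceeds $\Lambda$.* Choose the sign of the unit eigenvector $v$ so that $\mathbb E_P(v\cdot x)_+^2>\Lambda/2$. Some $t\ge t_0$ has $P(v\cdot x>t)\ge t^{-3}$, since otherwise this moment would be at most $t_0^2+2/t_0$.

On the other hand, $\Pr(v\cdot x>t)\le(k/t)^8$. Split at $t$. By (6), the ratio is at most $(k/t)^4$ for the upper part and at most $1-t^{-3}/8$ for the lower part. For any $\alpha\in[\frac78,1]$, the $\alpha$-th powers of these ratios sum to at most
$$(k/t)^{7/2}+1-t^{-3}/16\le1-t^{-3}/32.$$
Since $g\le1$ and $\|g\|_2\ge\gamma/4$, we also have $t^{-3}\le16\gamma^{-2}(k/t)^8$. Hence $t^3\le t^5\le16k^8/\gamma^2$. As $\Psi(S)^\alpha\ge\gamma$, the decrease is $\Omega_\kappa(\gamma^3)$, which gives (5).

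*Case 2: $\mathbb E_Pxx^\top\preceq\Lambda I$.* We show that $P$ has a nonzero mean. Since $\mathrm{Var}\,\varphi\ge\frac1{16}$ and $\mathbb E\varphi^2=1$,
$$\mathrm{mad}(\varphi^2)\ge\tfrac12\mathbb E|\varphi^2-1|\ge\tfrac12\mathbb E(\varphi-1)^2=1-\mathbb E\varphi\ge\tfrac1{32}.$$
Define $\varphi_*$ by replacing $y$ with $f(x)$ in the numerator of $\varphi$. Then $\|\varphi-\varphi_*\|_2\le2\sqrt\eta$. It follows that $\|\varphi^2-\varphi_*^2\|_1\le6\sqrt\eta$ and $\mathbb E\varphi_*^2\le4$.

The function $f$ is not constant on the sample in $S$, because $\eta<1$. So $\varphi_*^2$ is a nondecreasing function of a linear function $u$ with mean $0$ and variance $1$. By (3), $\mathrm{mad}(u)\ge k^{-2}$.

Let $u_T$ be $u$ clipped to $[-T,T]$. Then $\mathbb E|u-u_T|\le1/T$ and $\mathbb E_P|u-u_T|\le\Lambda/T$. Lemma B.2, applied to $\varphi_*^2$ and $u_T$, gives
$$\mathbb E_Pu\ge\Big(\frac1{32}-6\sqrt\eta\Big)\Big(\frac1{k^2}-\frac1T\Big)-\frac{\Lambda+4}T-6T\sqrt\eta\ge c_0:=\frac1{64k^2},$$
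if we choose $T$ large and then $\eta$ small.

Let $v$ be the unit vector along $\mathbb E_Px$. Then
$$c_0\le\int\big(P(v\cdot x>t)-\Pr(v\cdot x>t)\big)\,dt.$$
By Chebyshev's inequality, the range $|t|>T':=4(\Lambda+1)/c_0$ contributes at most $c_0/2$. So at some threshold the integrand is at least $c_1:=c_0/(4T')$. Split there.

The inequality $\sqrt{pq}+\sqrt{(1-p)(1-q)}\le1-(p-q)^2/2$ and (6) give $\Psi(S')+\Psi(S'')\le(1-c_1^2/8)\Psi(S)$. Choose $\alpha$ close enough to $1$ that $2^{1-\alpha}(1-c_1^2/8)^\alpha\le1-c_1^2/16$. By concavity of $t^\alpha$, the decrease is at least $c_1^2\gamma/16$, which gives (5). ∎

*Proof of Proposition 3.2.* Predict the mean label on each final cell. The empirical loss is $\sum_S\hat\mu(S)s^2$. By Lemma D.1, the cells with $\Psi\ge\gamma$ contribute at most $\widehat L(f)/\eta$, for every $f\in\mathcal F$. The remaining cells contribute at most
$$\sum_{S:\Psi(S)<\gamma}\Psi(S)\le\gamma^{1-\alpha}\sum_S\Psi(S)^\alpha\le\epsilon_0.$$
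Rounding the predictions costs $O(\epsilon_0)$. Fact 2.1 transfers the losses of the tree and of every $f$ to the population. We obtain the claim with $C_1=1/\eta$. ∎

## E Proof of the Weak Learner (Proposition 4.2)

Append a coordinate $1$ to $x$, and put $D=d+1$. Let $P$ be the marginal of $x$. Set
$$\gamma=\tfrac14(12M)^{-4},\quad J=\lceil\log_2\log_2(2/\gamma)\rceil,\quad T=256\cdot79^J,$$
$$\Gamma=C_3T^4\log^4(1/\gamma),\quad B=(C_4D/\gamma)^2,\quad\xi=\gamma B^{-4}.$$
The constants $C_2$ (used below), $C_3$ and $C_4$ are chosen large, in that order. Since $\log_279<6.4$, we have $\Gamma=O(\log^{30}M)$.

Draw one sample for which Fact 2.1 holds with error $\xi$ for formulas of size $O(B^5/\gamma)$. Every set whose empirical and true masses we compare below has such a formula.

### E.1 Searching for a Piece

Starting from a set $S_0$ with $\hat P(S_0)\ge\frac12$, we process sets $S$ as follows.

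1. **Trim.** Let $\widehat\Sigma=\widehat{\mathbb E}[xx^\top\mathbb I_S]$. Intersect $S$ with the ellipsoid $\{x:(v\cdot x)^2\le Bv^\top\widehat\Sigma v\text{ for all }v\}$. Repeat until an intersection loses no sample point. The ellipsoids are nested, so only the last is needed to describe the result. If now $\hat P(S)<\gamma$, abandon $S$.
2. **Test.** On the range of $\widehat\Sigma$, use coordinates with $\widehat{\mathbb E}[xx^\top\mid S]=I$. Then $\|x\|_2^2\le B$ on $S$. By an eigenvector computation, find the symmetric $A$ with $\|A\|_F=1$ that maximizes the empirical variance of $q=x^\top Ax$ on $S$. If this variance is at most $\Gamma-1$, stop and return $S$.
3. **Split.** Choose a statistic $\chi$ and thresholds $t<t'$ as below, where $F(r)=\hat P(\chi>r\mid S)$. Process the two children $S\cap\{\chi\le t'\}$ and $S\cap\{\chi>t\}$.
   - *Linear split.* Suppose some sample point $x_0\in S$ gives a unit vector $v=Ax_0/\|Ax_0\|_2$ for which $\chi=|v\cdot x|$ has $F(T)\ge\gamma/2$. Use this $\chi$ and $t_j=256\cdot79^j$.
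   - *Quadratic split.* Otherwise, let $\chi=\pm(q-\mathrm{median}(q))$, with the sign chosen so that $\widehat{\mathbb E}[\chi_+^2\mid S]>(\Gamma-1)/2$. Use $t_0=0$ and $t_{j+1}=t_j+C_2T^2\log^2(1/(\gamma F(t_j)))$.

   In both cases take $(t,t')=(t_j,t_{j+1})$ for the first $j$ with $F(t_{j+1})\ge F(t_j)^2$.

We call a returned set a *piece*. Taking $A=vv^\top$ shows that a piece satisfies $\widehat{\mathbb E}[(v\cdot x)^4\mid S]\le\Gamma$ for all unit $v$.

**Lemma E.1.** The thresholds exist and satisfy $F(t)\le\frac12$ and $F(t')\ge B^{-4}$. The search takes polynomial time, and each branch has at most $B^5$ sets.

*Proof.* Write $F_j=F(t_j)$. In a linear split, $F_0\le2^{-16}$ by Markov's inequality. If no $j<J$ worked, we would have $F(T)<2^{-2^J}\le\gamma/2$. So some $j<J$ works, and $F(t')\ge\gamma/2$.

In a quadratic split, $F_0\le\frac12$ and $\chi\le2B$. Let $j_*$ be the first index with $F_{j_*}<B^{-2}$. If no $j<j_*$ worked, then $F_j\le2^{-2^j}$ for these $j$, and
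$$\widehat{\mathbb E}[\chi_+^2\mid S]\le4+\sum_{j<j_*}t_{j+1}^2F_j\le4+C_2^2T^4\sum_{j<j_*}(j+1)^2F_j\log^4\frac1{\gamma F_j}=O\Big(C_2^2T^4\log^4\frac1\gamma\Big).$$
This contradicts the choice of $C_3$. So $F(t)\ge B^{-2}$ and $F(t')\ge B^{-4}$.

The relative masses of the children satisfy $(1-F(t'))^2+F(t)^2\le1$. Hence at most $\gamma^{-2}$ sets survive at each depth. Each child has relative mass at most $1-B^{-4}$, so a branch has at most $B^4\log(1/\gamma)+2\le B^5$ sets. ∎

### E.2 Some Branch Survives

Write $|Q|$ for the total mass of a measure $Q$. Define
$$\mathrm{Val}(S)=\sup\frac{|Q|}{|\mu|^{1/2}},$$
over nonzero finite log-concave measures $\mu$ and measures $Q$ with $Q\le\mu$ and $Q\le\mathbb I_SP$. Then $\mathrm{Val}(S)^2\le P(S)$.

Call $S$ *$\vartheta$-good* if $\hat P(S)\ge\xi$ and $\mathrm{Val}(S)\ge\vartheta\hat P(S)^{1/4}$. For such a set, $2\hat P(S)\ge P(S)\ge\mathrm{Val}(S)^2\ge\vartheta^2\hat P(S)^{1/2}$. If $\vartheta\ge1/(12M)$, it follows that
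$$\hat P(S)\ge\gamma,\qquad\mathrm{Val}(S)^2\ge2\gamma. \tag{7}$$

In the next three lemmas, $S$ is $\vartheta$-good with $\vartheta\ge1/(12M)$. Take a pair $(Q,\mu)$ attaining at least $(1-\iota)\mathrm{Val}(S)$, where $\iota\le\frac14$ is arbitrarily small. Let $\bar Q$ and $\bar\mu$ be their normalizations, and let $\Sigma=\mathbb E_{\bar\mu}xx^\top$.

**Lemma E.2.** The following hold.

1. $\gamma\bar Q\le\mathbb I_SP$ and $\gamma\bar Q\le\bar\mu$.
2. If $a=\bar\mu(|v\cdot x|>t)$, then $a/2-2\iota\le\bar Q(|v\cdot x|>t)\le2\sqrt a$.
3. $\bar Q(|v\cdot x|>t\sqrt{v^\top\Sigma v})\le Ce^{-ct}$. In particular, $\mathbb E_{\bar Q}xx^\top\preceq C\Sigma$.
4. If $G\succeq0$ and $\mathrm{tr}(G\Sigma)>0$, then $\bar Q(x^\top Gx>c\,\mathrm{tr}(G\Sigma))\ge\frac34$.

*Proof.* By (7), $|Q|^2/|\mu|\ge\gamma$. Since $|Q|\le\min(1,|\mu|)$, both $|Q|$ and $|Q|/|\mu|$ are at least $\gamma$. This is part 1.

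Restricting both measures to a convex set $V$ gives another admissible pair. Therefore
$$\bar Q(V)\le\bar\mu(V)^{1/2}/(1-\iota).$$
Apply this to the slab $\{|v\cdot x|\le t\}$ and to the two halfspaces outside it to get part 2. Part 3 then follows from Fact B.1(1). For part 4, apply it to the convex set $\{x^\top Gx\le c\,\mathrm{tr}(G\Sigma)\}$, whose $\bar\mu$-mass is $O(\sqrt c)$ by Fact B.1(1). ∎

**Lemma E.3 (Trimming).** After trimming, $S$ is $(1-B^{-5})\vartheta$-good.

*Proof.* Let $E=\{x:(v\cdot x)^2\le D\sqrt B\,v^\top\Sigma v\text{ for all }v\}$. Apply Lemma E.2(3) to each vector of a $\Sigma$-orthonormal basis. This gives $\bar Q(E^c)\le CDe^{-cB^{1/4}}\le B^{-5}$.

Suppose the current set still contains $S\cap E$. For any $v$ with $v^\top\Sigma v>0$, parts 1 and 4 show that
$$S\cap E\cap\{(v\cdot x)^2>c\,v^\top\Sigma v\}$$
has $P$-mass at least $\gamma/2$, and hence empirical mass at least $\gamma/4$. Thus $\widehat\Sigma\succeq c\gamma\Sigma/4$. Since $Bc\gamma/4\ge D\sqrt B$, the next ellipsoid contains $E$.

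By induction the trimmed set contains $S\cap E$, whose empirical mass is at least $\gamma/4\ge\xi$. Restrict $Q$ to $E$, keep $\mu$, and let $\iota\to0$. The value falls by at most the factor $1-B^{-5}$, and the empirical mass does not increase. ∎

**Lemma E.4 (Splitting).** If the trimmed set $S$ is split, then one of its children is $\vartheta$-good.

*Proof.* Both children have empirical mass at least $\gamma B^{-4}=\xi$. It suffices to show, for every small $\iota$, that
$$\bar Q(\chi>t')\le F(t')/4\qquad\text{or}\qquad\bar Q(\chi>t)\ge F(t)^{1/4}. \tag{8}$$
Indeed, $1-a/4\ge(1-a)^{1/4}$, so in either case some child of relative mass $r$ retains a fraction at least $r^{1/4}$ of $Q$. We restrict $Q$ to that child, keep $\mu$, and let $\iota\to0$. We may assume that $\mu$ is supported on the range of $\widehat\Sigma$, since restricting it there only improves the pair.

*Linear split.* Put $F=F(t)\le2^{-16}$. If the first alternative fails, then $\bar Q(\chi>79t)>F^2/4$. Lemma E.2(2) gives $\bar\mu(\chi>79t)\ge F^4/64\ge F^5$. Fact B.1(2) then gives $\bar\mu(\chi>t)\ge F^{1/8}$. By Lemma E.2(2) again,
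$$\bar Q(\chi>t)\ge F^{1/8}/2-2\iota\ge F^{1/4}.$$

*Quadratic split.* We first bound the variance of $q$ under $\bar\mu$. By parts 1 and 4 of Lemma E.2, any unit $v$ with $c\,v^\top\Sigma v\ge T^2$ has $\hat P(|v\cdot x|>T\mid S)\ge\gamma/2$. No linear split was available, so every sample point $x_0\in S$ satisfies
$$x_0^\top A\Sigma Ax_0\le CT^2\,x_0^\top A^2x_0. \tag{9}$$
These points have second moment $I$. Averaging (9) over them gives $\mathrm{tr}(A^2\Sigma)\le CT^2$.

By Lemma E.2(3) and Markov's inequality, $x^\top A^2x\le CT^2$ with $\bar Q$-probability at least $\frac34$. By Lemma E.2(4), $x^\top A\Sigma Ax\ge c\,\mathrm{tr}(A\Sigma A\Sigma)$ with $\bar Q$-probability at least $\frac34$. The subset of $S$ where both hold has $P$-mass at least $\gamma/2>\xi$, so it contains a sample point. Applying (9) to that point gives
$$\mathrm{tr}(A\Sigma A\Sigma)\le CT^4.$$

Let $e=\mathbb E_{\bar\mu}\chi$. Parts 1 and 3 of Fact B.1, together with $\bar Q\le\bar\mu/\gamma$, yield
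$$\bar Q(|\chi-e|>r)\le C\gamma^{-1}e^{-c\sqrt r/T}.$$
At $r=(t'-t)/2$ this is at most $F(t)^2/4$, by the choice of $C_2$. If $e\le(t+t')/2$, the first alternative of (8) holds. Otherwise $\bar Q(\chi>t)\ge\frac{15}{16}>2^{-1/4}\ge F(t)^{1/4}$. ∎

### E.3 Completing the Proof

The dominated part of $P$ gives $S_0$ mass at least $\frac12-\xi-\frac1{20}\ge\frac13$. Write that part as $\sum_kP_k$ with $P_k\le\mu_k$. Some $P_k(S_0)$ is at least $1/(3M)$, so $S_0$ is $1/(3M)$-good.

Follow the child given by Lemma E.4 at each split. Since $(1-B^{-5})^{B^5}\ge\frac14$, Lemmas E.1 and E.3 show that the branch remains $1/(12M)$-good. By (7) it is never abandoned. The search therefore returns a piece.

Start with the whole space, and remove pieces one at a time while at least half of the sample remains. This gives at most $1/\gamma$ disjoint pieces, which together cover more than half of the sample.

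Put $\eta=1/(40\Gamma)$. The target halfspace has empirical error at most $\eta+\xi\le2\eta$. So on some piece $S$ its conditional error is at most $1/(10\Gamma)$. On the finite sample, represent this halfspace as $\mathrm{sign}(u)$ for a linear function $u$ that vanishes at no sample point. Normalize $\widehat{\mathbb E}[u^2\mid S]=1$. By (3) and Hölder's inequality,
$$\widehat{\mathbb E}[zu\mid S]\ge\Gamma^{-1/2}-2\Gamma^{1/4}(10\Gamma)^{-3/4}\ge\tfrac12\Gamma^{-1/2}.$$

In the coordinates of this piece, let $v$ be the unit vector along $\widehat{\mathbb E}[zx\mid S]$. Then $v\cdot x$ has at least the same correlation with $z$. On $S$, the function $v\cdot x/\sqrt B$ is the average of $\mathrm{sign}(v\cdot x-t)$ over $t\in[-\sqrt B,\sqrt B]$. Hence some $\psi=\mathbb I_S\,\mathrm{sign}(v\cdot x-t)$ has empirical correlation at least $\gamma/(2\sqrt{\Gamma B})$ with $z$.

Return the best such $\psi$ over all pieces and thresholds. By Fact 2.1, its true correlation is at least $\beta=\gamma/(4\sqrt{\Gamma B})$. ∎
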